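\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cH}{\mathcal H}
\renewcommand{\epsilon}{\varepsilon}

\title{Pure differential privacy of the basis-exchange walk in $\widetilde\Theta(k^{3/2})$ steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The basis-exchange walk implements a private strongly log-concave distribution on the $k$-subsets of $[N]$ with $(\epsilon,\delta)$-differential privacy in $O(k\log(k/\delta))$ steps. We determine what happens as $\delta\to0$ when the walk starts at a mode. In the worst case, the dependence on $\delta$ is necessary until $\log(1/\delta)$ reaches $\sqrt k$, and then it disappears. For \emph{every} strongly log-concave distribution, after $O(k^{3/2}\log(N/\eta))$ steps each outcome has the correct probability up to a factor $1\pm\eta$, however small that probability is. The unmodified walk is therefore purely private, and the exponent $3/2$ is optimal for it. Earlier general methods for $\delta=0$ use $O(k^2\log N)$ steps.
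\end{abstract}
\maketitle

\section{Introduction}

Suppose that a service wants to publish $k$ of its $N$ links, favouring those that are used most. The usage counts $w\in\mathbb R^N_{\ge0}$ are confidential, while a public prior $\mu$ on $k$-subsets records which selections are feasible or desirable. The exponential mechanism \cite{MT07} solves this problem by sampling from
\begin{equation}\label{e.em}
\pi^w(S)\ \propto\ \mu(S)\exp\Big(\epsilon\sum_{a\in S}w_a\Big).
\end{equation}

Liu, Upadhyay and Zou \cite{LUZ24} use \eqref{e.em}, with uniform $\mu$, to release the topology of a sparse graph in almost linear time. They start the basis-exchange walk at a mode of $\pi^w$ and run it until it is close to $\pi^w$ in total variation. Their mixing argument needs only strong log-concavity, so it extends to every strongly log-concave prior. The remaining total variation error becomes the privacy parameter $\delta$, and the number of steps grows like $k\log(1/\delta)$.

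The exact mechanism has $\delta=0$. The known general ways to recover this have two limitations.
\begin{enumerate}
\item One can run the walk until it mixes pointwise. The spectral gap \cite{ALOV19} bounds the time by $O(k\log(1/\pi_{\min}))$, where $\pi_{\min}$ is the smallest positive probability. This depends on the confidential weights and is unbounded.
\item One can change the algorithm, by perfect sampling \cite{GLMP24} or by mixing the output with a uniform sample. Both approaches use $O(k^2\log N)$ steps.
\end{enumerate}
This leads to our question.
\begin{quote}
Does the walk itself become purely private after a number of steps that does not depend on the weights? If so, how many steps does strong log-concavity guarantee?
\end{quote}

The answer is governed by positive correlations. Under a strongly log-concave distribution, conditioning on one element can at most double the probability of another \cite{BH20}. Iterating gives a factor $2^{k-1}$ for conditioning on $k-1$ elements. Our starting point, proved in Appendix~\ref{s.sqrt}, is a stronger bound. We write $\pi[X]=\Pr_{S\sim\pi}[X\subseteq S]$ and $\pi_A[X]=\pi[A\cup X]/\pi[A]$, and set $L=1+\log k$ throughout.

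\begin{lemma}\label{l.sqrt}
Let $\pi$ be strongly log-concave on $\binom{[N]}k$, let $|R|=k-1$ and $\pi(R+c)>0$. For every $A\subseteq R$,
\[
\log\frac{\pi_R[c]}{\pi_A[c]}\ \le\ \sqrt{L\Big(k+\log\frac1{\pi_A[R]}\Big)}.
\]
\end{lemma}

When $\pi_A[R]\ge N^{-O(k)}$, the right-hand side is $\widetilde O(\sqrt k)$. We show that this quantity takes the place of $\log(1/\delta)$ in the running time.

\subsection{Problem definition}
Let $2\le k\le N$. A distribution $\pi$ on $\binom{[N]}k$ is \emph{strongly log-concave} (SLC) if its generating polynomial $g_\pi(z)=\sum_S\pi(S)\prod_{a\in S}z_a$ and all its nonzero partial derivatives are log-concave on the positive orthant. If $\mu$ is SLC, so is every $\pi^w$. We call the sets in the support of $\pi$ \emph{bases} and their subsets \emph{independent}.

One step of the \emph{basis-exchange walk} removes a uniformly random element of the current basis, leaving a set $R$, and then adds $a\notin R$ with probability $\pi_R[a]$. Its transition matrix $P$ is reversible with respect to $\pi$. We measure time in steps of this walk.

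\begin{definition}[Differential privacy \cite{DMNS06}]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal A(D)\in O]\le e^\epsilon\Pr[\mathcal A(D')\in O]+\delta$ for all neighboring inputs $D,D'$ and all events $O$. The case $\delta=0$ is called pure privacy, or $\epsilon$-DP.
\end{definition}

As in \cite{LUZ24}, weight vectors are neighbors if they differ in one coordinate by at most $1$. Such a change moves the numerator and the normalizer of \eqref{e.em} in the same direction, each by a factor of at most $e^\epsilon$. Exact sampling from $\pi^w$ is thus $\epsilon$-DP.

\subsection{Overview of our results}

\noindent\textbf{Pointwise mixing and pure privacy.} Our main result assumes nothing about the distribution beyond strong log-concavity.

\begin{theorem}[Informal version of Theorem~\ref{t.main} and Corollary~\ref{c.dp}]
Let $S^*$ be a mode of an SLC distribution $\pi$. After $t=O(k^{3/2}\log(N/\eta))$ steps, $P^t(S^*,T)\in(1\pm\eta)\pi(T)$ for every $T$. Hence the walk implements any purely private SLC mechanism with pure privacy in $\widetilde O(k^{3/2})$ steps.
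\end{theorem}

A pointwise guarantee also transfers utility. The expectation of every nonnegative loss, bounded or not, is within a factor $1+\eta$ of its value under the exact mechanism.

\smallskip
\noindent\textbf{A matching lower bound.} The walk mixes in total variation after $O(k\log k)$ steps \cite{ALOVV21}. Pure privacy can arrive polynomially later.

\begin{theorem}[Informal version of Theorem~\ref{t.lower}]
There is an SLC prior with $N=O(k^2)$ for which the walk started at the mode needs $\Omega(k\min\{\log(1/\delta),\sqrt k\})$ steps to be even $(\sqrt k/2,\delta)$-DP, for every $0\le\delta\le k^{-5}$.
\end{theorem}

In this range of $\delta$, the worst-case number of steps is therefore
\[
\widetilde\Theta\big(k\cdot\min\{\log(1/\delta),\sqrt k\}\big),
\]
where the tilde hides factors logarithmic in $N/\epsilon$. Table~\ref{tab} compares this with earlier bounds, and Appendix~\ref{s.compare} discusses earlier techniques. The lower bound concerns general SLC priors. The uniform prior of \cite{LUZ24} is an easier case (Remark~\ref{r.exchange}).

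\begin{table}[h]
\centering
\caption{Private sampling from a general SLC distribution (constant $\epsilon$).}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Method} & \textbf{Pure?} & \textbf{Unmodified walk?} & \textbf{Steps}\\ \hline
Total variation \cite{ALOVV21,LUZ24} & No & Yes & $O(k\log(k/\delta))$\\ \hline
Spectral gap \cite{ALOV19} & Yes & Yes & $O(k\log(1/\pi_{\min}))$\\ \hline
Perfect sampling \cite{GLMP24} & Yes & No & $O(k^2\log N)$, expected\\ \hline
This paper & Yes & Yes & $O(k^{3/2}\log N)$\\ \hline
This paper (lower bound) & Yes & Yes & $\Omega(k^{3/2})$\\ \hline
\end{tabular}
\end{table}

\section{Technical Overview}

By reversibility, $P^t(S^*,T)/\pi(T)=P^t(T,S^*)/\pi(S^*)$. The main task is to show that no starting basis $T$ makes $S^*$ too likely. Since $\pi(S^*)\ge N^{-k}$, we may discard events of probability much smaller than $N^{-k}$. Obtaining that accuracy from total variation mixing would cost $k^2\log N$ steps.

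\smallskip
\noindent\textbf{(1) A truncated energy.} The increments of the energy $\log(1/\pi)$ are unbounded. We replace it by an energy $V_\lambda$ in which any element may be conditioned on for a fixed price $\lambda$. Lemma~\ref{l.sqrt} shows that the walk almost satisfies detailed balance for $e^{-V_\lambda}$ wherever $V_\lambda$ is at most about $\lambda^2/L$. This region is large enough once $\lambda^2/L\gg k\log N$, that is, for $\lambda=\widetilde O(\sqrt k)$.

\smallskip
\noindent\textbf{(2) Entering the region.} For very large $\lambda$ every basis lies in the region. We halve $\lambda$ repeatedly and use a drift argument at each scale. The walk reaches the final region within $O(k\lambda)$ steps and stays there, except with probability $N^{-\Omega(k)}$.

\smallskip
\noindent\textbf{(3) Mixing inside the region.} The measure $e^{-V_\lambda}$ need not be SLC. We show that the entropy inequality of Cryan, Guo and Mousa \cite{CGM19} survives conditioning on a set that depends on the sample, at a polylogarithmic cost per element of that set. Applying this along a trajectory conditioned on both endpoints gives a pointwise bound after $O(k\lambda)$ steps.

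\smallskip
\noindent\textbf{(4) The lower bound.} Strong log-concavity allows each of $k$ elements to raise the probability of a rare element $c$ by a factor $1+k^{-1/2}$. If these elements form the mode, the first step inserts $c$ about $e^{\sqrt k}$ times too often. The element then survives for $t$ steps with probability about $e^{-t/k}$.

\section{Pure privacy of the exchange walk}\label{s.main}

\subsection{$\widetilde O(k^{3/2})$ steps suffice}\label{s.upper}

The start need not be an exact mode. Call a basis $S$ \emph{warm} if $\pi_{S-c}[c]\ge N^{-3}$ for all $c\in S$. Every local maximum of $\pi$ under single exchanges is warm.

\begin{algorithm}[h]
\caption{Basis-exchange walk from a warm basis}\label{alg}
\KwIn{An SLC distribution $\pi$, a warm basis $S^*$, a number of steps $t$.}
$S_0\leftarrow S^*$\;
\For{$j=1,\dots,t$}{
Remove a uniformly random element of $S_{j-1}$ to obtain $R_j$\;
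Draw $a\notin R_j$ with probability $\pi_{R_j}[a]$ and set $S_j\leftarrow R_j+a$\;
}
\Return{$S_t$}
\end{algorithm}

\begin{theorem}\label{t.main}
There is an absolute constant $C$ with the following property. Let $\pi$ be SLC on $\binom{[N]}k$, let $S^*$ be warm, and let $0<\eta\le1/2$. If
\[
t\ \ge\ t(\eta):=Ck\Big(\sqrt{Lk\log N}+L\log(N/\eta)\Big),
\]
then $(1-\eta)\pi(T)\le P^t(S^*,T)\le(1+\eta)\pi(T)$ for every basis $T$.
\end{theorem}

The proof is in Appendix~\ref{s.proof}.

\begin{corollary}\label{c.dp}
Let $0<\epsilon\le1$. Suppose that $\pi^D$ is SLC on $\binom{[N]}k$ for every input $D$, and that exact sampling from $\pi^D$ is $\epsilon$-DP. Then Algorithm~\ref{alg} with $t\ge t(\epsilon/3)$ is $2\epsilon$-DP, however the warm basis is chosen from $D$.
\end{corollary}

\begin{proof}
Put $\eta=\epsilon/3$. On neighboring inputs, the probabilities of any output differ by a factor of at most $e^\epsilon(1+\eta)/(1-\eta)\le e^{2\epsilon}$.
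\end{proof}

\begin{remark}[Finding a warm basis]
Since $\sum_{|R|=k-1}\pi[R]=k$, a sample from $\pi$ fails to be warm with probability at most $kN\cdot N^{-3}\le1/2$. By Fact~\ref{f.tv} below, $O(k\log k)$ steps from any basis produce a warm basis with probability at least $1/4$. Testing warmness requires $k$ transition probabilities. So when no mode is available, a suitable start can be found in $O(k\log k)$ expected steps.
\end{remark}

\subsection{$\Omega(k^{3/2})$ steps are necessary}

The following theorem is proved in Appendix~\ref{s.lower}. Its modes are unique, so the lower bound does not depend on how ties are broken.

\begin{theorem}\label{t.lower}
Let $k$ be sufficiently large, $N=k^2+k+1$ and $0<\epsilon\le1$. There are an SLC prior $\mu$ and neighbors $w,w'\in\{0,1\}^N$ such that $\pi^w$ and $\pi^{w'}$ have unique modes and the following holds for all $0\le\delta\le k^{-5}$. If the outputs of the $t$-step walks started at these modes satisfy the $(\sqrt k/2,\delta)$-DP inequalities, then
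\[
t\ \ge\ \frac k{10}\min\big\{\log(1/\delta),\sqrt k\big\}.
\]
\end{theorem}

By the argument of Corollary~\ref{c.dp}, the exponent $3/2$ in Theorem~\ref{t.main} is also optimal.

\section{Conclusion and Limitations}

Over all SLC distributions, the walk started at a mode becomes purely private after $\widetilde\Theta(k^{3/2})$ steps. For $N=\mathrm{poly}(k)$ and constant $\epsilon$, our two bounds differ by a factor $O(\log k)$. The lower bound applies to this walk and this start. It does not rule out an almost linear time purely private sampler of another kind for all SLC distributions. We also assume, as \cite{LUZ24} does, that each transition is sampled exactly.

\begin{thebibliography}{ALOVV21}
\small
\bibitem[AJKPV21]{AJKPV21} N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Entropic independence I. arXiv:2106.04105, 2021.
\bibitem[ALOV19]{ALOV19} N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. In \emph{STOC}, 2019.
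\bibitem[ALOVV21]{ALOVV21} N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant, and T.-D. Vuong. Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests. In \emph{STOC}, 2021. arXiv:2004.07220.
\bibitem[BH20]{BH20} P. Br\"and\'en and J. Huh. Lorentzian polynomials. \emph{Annals of Mathematics}, 192, 2020.
\bibitem[BST14]{BST14} R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.
\bibitem[BV18]{BV18} V. Balcer and S. Vadhan. Differential privacy on finite computers. In \emph{ITCS}, 2018.
\bibitem[CGM19]{CGM19} M. Cryan, H. Guo, and G. Mousa. Modified log-Sobolev inequalities for strongly log-concave distributions. In \emph{FOCS}, 2019.
\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
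\bibitem[DS96]{DS96} P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Annals of Applied Probability}, 6, 1996.
\bibitem[GLMP24]{GLMP24} A. G\"obel, J. Liu, P. Manurangsi, and M. Pappik. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882, 2024.
\bibitem[LMWRB23]{LMWRB23} Y. Lin, Y.-A. Ma, Y.-X. Wang, R. Redberg, and Z. Bu. Tractable MCMC for private learning with pure and Gaussian differential privacy. arXiv:2310.14661, 2023.
\bibitem[LUZ24]{LUZ24} J. Liu, J. Upadhyay, and Z. Zou. Almost linear time differentially private release of synthetic graphs. arXiv:2406.02156, 2024.
\bibitem[MT07]{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem[MV22]{MV22} O. Mangoubi and N. Vishnoi. Sampling from log-concave distributions with infinity-distance guarantees. In \emph{NeurIPS}, 2022.
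\bibitem[STY23]{STY23} J. Salez, K. Tikhomirov, and P. Youssef. Upgrading MLSI to LSI for reversible Markov chains. \emph{Journal of Functional Analysis}, 285, 2023.
\end{thebibliography}

\appendix

\section{Technical background}

Logarithms are natural. For independent $A$, let $\pi_A$ be $\pi$ conditioned on $A\subseteq S$. We regard it as a distribution on $k$-sets, so $\pi_A[a]=1$ for $a\in A$. Its generating polynomial is a positive multiple of $(\prod_{a\in A}z_a)\,\partial_Ag_\pi$, which is log-concave. We use the same bracket notation for other distributions $\nu$ on the bases. We repeatedly use the variational inequality
\begin{equation}\label{e.dv}
\KL(\nu\|\nu')\ \ge\ \E_\nu f-\log\E_{\nu'}e^f .
\end{equation}

\begin{fact}[{\cite[Theorem 1]{ALOVV21}}]\label{f.tv}
If $\pi$ is SLC, then from any basis the walk is within total variation distance $\eta$ of $\pi$ after $O(k\log(k/\eta))$ steps.
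\end{fact}

\begin{fact}[\cite{BH20}]\label{f.bh}
Let $\mu$ be positive on all of $\binom{[N]}k$. Suppose that for every $(k-2)$-set $X$, the matrix $(\mu(X+a+b))_{a,b\notin X}$, with zero diagonal, has at most one positive eigenvalue. Then $\mu$ is SLC.
\end{fact}

The next lemma is standard. Part (b) is known as entropic independence \cite{CGM19,AJKPV21}.

\begin{lemma}\label{l.basic}
Let $\pi$ be SLC and $X$ independent.
\begin{enumerate}
\item[(a)] The matrix with $\Gamma_{aa}=1$ and $\Gamma_{ab}=1-\pi_{X+a}[b]/\pi_X[b]$ for $a\ne b$, indexed by the elements with $\pi_X[a]>0$, is positive semidefinite.
\item[(b)] For every distribution $\nu$ on the bases containing $X$, we have $\sum_a\nu[a]\log\frac{\nu[a]}{\pi_X[a]}\le\KL(\nu\|\pi_X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g=g_{\pi_X}$. The matrix $\Gamma$ is a symmetric diagonal rescaling of $-\nabla^2\log g(\mathbf 1)$, which gives (a). For (b), put $z_a=\nu[a]/\pi_X[a]$. Concavity gives $\log g(z)\le\sum_a\pi_X[a](z_a-1)=0$. Now apply \eqref{e.dv} with $f(S)=\sum_{a\in S}\log z_a$.
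\end{proof}

\section{Proof of Lemma~\ref{l.sqrt}}\label{s.sqrt}

Fix $s>0$. For $A\subseteq X\subsetneq R$ and distinct $a,b\in(R+c)\setminus X$, put
\[
h_X(a,b)=\log\frac{\pi_X[b]}{\pi_{X+a}[b]} .
\]
The matrix of Lemma~\ref{l.basic}(a) satisfies $\Gamma_{ab}=1-e^{-h_X(a,b)}\le h_X(a,b)$. Let $u=|R\setminus X|$. Evaluate the quadratic form of $\Gamma$ on the vector equal to $1$ at $c$, to $s$ on $R\setminus X$, and to $0$ elsewhere. Dividing by $2su$ gives
\[
-\frac1u\sum_{a\in R\setminus X}h_X(a,c)\ \le\ \frac1{2su}+\frac s2\Big(1+\frac1u\sum_{\substack{a,b\in R\setminus X\\ a\ne b}}h_X(a,b)\Big).
\]
Order $R\setminus A$ uniformly at random as $a_1,\dots,a_n$, and let $X_j=A\cup\{a_1,\dots,a_j\}$. Apply the inequality with $X=X_{j-1}$, take expectations, and sum over $j$. The left-hand side telescopes and the values $1/u$ sum to at most $L$, so
\[
\log\frac{\pi_R[c]}{\pi_A[c]}\ \le\ \frac L{2s}+\frac s2\Big(k+\E\sum_{j<l}h_{X_{j-1}}(a_j,a_l)\Big).
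\]
For every ordering, the remaining sum also telescopes:
\[
\sum_{l}\sum_{j<l}h_{X_{j-1}}(a_j,a_l)=\sum_l\log\frac{\pi_A[a_l]}{\pi_{X_{l-1}}[a_l]}\le\sum_l\log\frac1{\pi_{X_{l-1}}[a_l]}=\log\frac1{\pi_A[R]} .
\]
Minimizing over $s$ proves the lemma. \qed

\section{Missing proofs in Section~\ref{s.upper}}\label{s.proof}

Throughout this appendix $\pi$ is SLC. For a basis $S$ and $c\in S$, write $x_S(c)=\log(1/\pi_{S-c}[c])$.

\subsection{Conditioning on a set that depends on the sample}

For $B=\varnothing$, the following is the entropy inequality of \cite{CGM19}.

\begin{lemma}\label{l.tensor}
Let $S\sim\nu$ be a random basis, let $B=B(S)\subseteq S$, and let $0<\sigma<1$. Then
\[
\E\log\frac{\nu(S)}{\pi_B[S]}\ \le\ \E\sum_{a\in S}\log\frac{\nu_{S-a}[a]}{\pi_{(S-a)\cup B}[a]}+L\log(N/\sigma)\,\E|B|+k\sigma .
\]
\end{lemma}

\begin{proof}
Order $S$ uniformly at random, and let $X_j$ consist of its first $j$ elements. Given $X_j$, the law of $S$ is $\nu_{X_j}$. Define
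\[
D_j=\E\log\frac{\nu_{X_j}[S]}{\pi_{X_j\cup B}[S]} .
\]
The left-hand side of the lemma is $D_0$, and the first term on the right is $kD_{k-1}$.

Fix $j\le k-2$. Put $r=k-j$, $X=X_j$ and $Y=X\cup B$, and let $\nu'$ be the law of $S$ given $(X,Y)$. The next element is uniform in $S\setminus X$, so
\[
r(D_j-D_{j+1})=\E\sum_{a\notin X}\nu'[a]\log\frac{\nu_X[a]}{\pi_Y[a]}
\le\E\sum_{a\notin X}\nu'[a]\log\frac{\nu'[a]}{\pi_Y[a]}
\le\E\,\KL(\nu'\|\pi_Y).
\]
The first inequality is Gibbs' inequality, since $\nu'[a]$ and $\nu_X[a]$ both sum to $r$ over $a\notin X$. The second is Lemma~\ref{l.basic}(b).

Since $Y$ is determined by $(S,X)$, the last expression equals $D_j+H(Y\mid X)$, where $H$ is Shannon entropy. We have $\sum_{Z\subseteq[N]}(\sigma/N)^{|Z|}\le e^\sigma$, so Gibbs' inequality gives
\[
H(Y\mid X)\le H(B\setminus X)\le\log(N/\sigma)\,\E|B\setminus X|+\sigma=\frac rk\log(N/\sigma)\,\E|B|+\sigma .
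\]
Rearranging,
\[
\frac{D_j}r\le\frac{D_{j+1}}{r-1}+\frac{\log(N/\sigma)\,\E|B|}{k(r-1)}+\frac\sigma{r(r-1)} .
\]
Sum over $r=2,\dots,k$ and multiply by $k$.
\end{proof}

Apply the lemma to $\pi_A$ in place of $\pi$, with $\nu$ a point mass, $B=\varnothing$ and $\sigma\to0$. For every basis $S$ and $A\subseteq S$ this gives
\begin{equation}\label{e.product}
\log\frac1{\pi_A[S]}\ \le\ \sum_{a\in S\setminus A}x_S(a).
\end{equation}

\subsection{The truncated energy}

For $\lambda>0$ and independent $X$, define
\[
V_\lambda(X)=\min_{A\subseteq X}\Big\{\lambda|A|+\log\frac1{\pi_A[X]}\Big\},\qquad m_\lambda(X)=e^{-V_\lambda(X)},\qquad K_\lambda=\frac{\lambda^2}{16L} .
\]
The function $V_\lambda$ is nonnegative and nondecreasing in $\lambda$. We omit the subscript when $\lambda$ is fixed. A basis $S$ is \emph{$\lambda$-regular} if
\[
V(S)-V(S-c)\ge\min\{x_S(c),\lambda/2\}\qquad\text{for all }c\in S .
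\]

\begin{lemma}\label{l.energy}
Let $S$ be a basis.
\begin{enumerate}
\item[(a)] $V(S)-V(S-c)\le x_S(c)$ for all $c\in S$.
\item[(b)] $V(S)\le\sum_{a\in S}\min\{x_S(a),\lambda\}$.
\item[(c)] If $k\le K$ and $V(S)\le K$, then $S$ is regular. If moreover $x_S(c)<\lambda/2$ for all $c\in S$, then $m(S)=\pi(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $R=S-c$. For $A\subseteq R$ we have $\pi_A[S]=\pi_A[R]\pi_R[c]$, which gives (a). Part (b) follows from \eqref{e.product} with $A=\{a:x_S(a)>\lambda\}$.

For (c), let $A$ attain the minimum in $V(S)$. If $c\notin A$, the same identity gives $V(R)\le V(S)-x_S(c)$. If $c\in A$, put $\Delta=\log(\pi_R[c]/\pi_{A-c}[c])$. Then
\[
\log\frac1{\pi_{A-c}[R]}=\log\frac1{\pi_A[S]}+\Delta\le K+\Delta .
\]
Suppose that $\Delta>\lambda/2$. Since $K\ge k\ge L$, we have $\lambda\ge4L$. Lemma~\ref{l.sqrt} then gives
\[
\Delta^2\le L(k+K+\Delta)\le\lambda^2/8+\lambda\Delta/4<\Delta^2,
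\]
a contradiction. Hence $\Delta\le\lambda/2$, and using $A-c$ in the definition of $V(R)$ gives
\[
V(R)\le V(S)-\lambda+\Delta\le V(S)-\lambda/2.
\]
This proves regularity. If every $x_S(c)$ is less than $\lambda/2$, then (a) excludes the case $c\in A$. Thus $A=\varnothing$ and $m(S)=\pi(S)$.
\end{proof}

For a basis $S$ and a $(k-1)$-set $R\subset S$, define
\[
q_R(S)=\max\{\pi_R[S],e^{-\lambda/2}\}/Z_R,
\]
where $Z_R$ makes $q_R$ a distribution on the bases containing $R$. Then $1\le Z_R\le\zeta:=1+Ne^{-\lambda/2}$.

Let $S,S'\supset R$ be bases, with $S$ regular. Regularity gives $m(S)\le\zeta\, m(R)q_R(S)$, and Lemma~\ref{l.energy}(a) gives $m(R)\pi_R[S']\le m(S')$. Together these give an approximate detailed balance condition:
\begin{equation}\label{e.balance}
m(S)\,\pi_R[S']\ \le\ \zeta\, m(S')\,q_R(S).
\end{equation}
Let $\bar P(S,S')=P(S,S')$ if $S$ is regular, and $\bar P(S,S')=0$ otherwise. Summing \eqref{e.balance} over $S$ and averaging over $R\subset S'$ yields
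\begin{equation}\label{e.invariant}
\sum_Sm(S)\bar P(S,S')\le\zeta\, m(S').
\end{equation}

\subsection{An entropy inequality for the truncated energy}

In this subsection and the next, assume that
\[
\sigma:=Ne^{-\lambda/(8L)}\le1/2 .
\]
In particular $\lambda\ge8$ and $\zeta\le1+\sigma$. Write $\cH(\nu)=\E_{S\sim\nu}\log(\nu(S)/m(S))$.

\begin{lemma}\label{l.step}
Let $(S,R)$ be any random pair consisting of a basis $S\sim\nu$ and a $(k-1)$-set $R\subset S$. Define the nonnegative quantities
\[
u=\E\log\frac{\Pr[S\mid R]}{q_R(S)},\qquad d=\E\log\big(k\Pr[R\mid S]\big).
\]
Then $\cH(\nu)\le60k(u+\lambda d)+10k\sigma$.
\end{lemma}

\begin{proof}
Let $\bar\E$ denote expectation when $S\sim\nu$ and $R$ is a uniform $(k-1)$-subset of $S$. Under this law, $S$ given $R$ has distribution $\nu_R$. Put
\[
y=y(S,R)=\frac{\nu_R[S]}{q_R(S)},\qquad\Phi=\bar\E\log y=\bar\E\,\KL(\nu_R\|q_R).
\]

\emph{Step 1: $\cH(\nu)\le10k(\Phi+\sigma)$.} Let $B=\{a\in S:x_S(a)>\lambda/4\}$. For every $a\in S$ we have $\pi_{(S-a)\cup B}[a]\ge q_{S-a}(S)$. Indeed, the left-hand side is $1$ if $a\in B$, and is $\pi_{S-a}[a]\ge e^{-\lambda/4}$ otherwise. Also $m(S)\ge e^{-\lambda|B|}\pi_B[S]$ and $L\log(N/\sigma)=\lambda/8$. Lemma~\ref{l.tensor} therefore gives
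\[
\cH(\nu)\le k\Phi+\tfrac98\lambda\,\E|B|+k\sigma .
\]
For fixed $R$, the bases with $\pi_R[S]<e^{-\lambda/4}$ have total $q_R$-mass at most $Ne^{-\lambda/4}$. Apply \eqref{e.dv} to $\lambda/8$ times their indicator and average over $R$:
\[
\frac\lambda8\cdot\frac{\E|B|}k\le\Phi+\log(1+Ne^{-\lambda/8})\le\Phi+\sigma .
\]
The two displays prove Step 1.

\emph{Step 2: $\Phi\le6(u+\lambda d)$.} Gibbs' inequality gives $u\ge\E\log y$. The quantity $d$ is the relative entropy of the law of $(S,R)$ with respect to the law defining $\bar\E$. So \eqref{e.dv} gives $\lambda d\ge-\E\log y-\lambda\log\bar\E y^{-1/\lambda}$. Adding these, and using $\sum_Sq_R(S)y(S,R)=1$,
\[
u+\lambda d\ge\lambda\big(1-\bar\E y^{-1/\lambda}\big)=\bar\E\sum_{S\supset R}q_R(S)\big[\lambda(y-y^{1-1/\lambda})-y+1\big].
\]
In the same way,
\[
\Phi=\bar\E\sum_{S\supset R}q_R(S)\,[y\log y-y+1].
\]
Both bracketed functions of $y$ vanish at $y=1$, as do their first derivatives. Their second derivatives are $(1-1/\lambda)y^{-1-1/\lambda}$ and $1/y$. We have $y\le\zeta e^{\lambda/2}\le e^\lambda$, and on $(0,e^\lambda]$ the ratio of these second derivatives is at least $1/(2e)\ge1/6$. Hence the first bracket is at least one sixth of the second. This proves Step 2 and the lemma.
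\end{proof}

\subsection{The walk on regular bases}

\begin{lemma}\label{l.regular}
Let $t=\lceil160k\lambda\rceil$. For all bases $T,S$,
\[
\bar P^t(T,S)\le e^{170k\lambda\sigma}\,m(S).
\]
\end{lemma}

\begin{proof}
Put $F=\bar P^t(T,S)/m(S)$ and assume $F>0$. Let $Q$ be the law of the trajectory $\gamma=(S_0,R_1,S_1,\dots,R_t,S_t)$ started at $T$, conditioned on $S_t=S$ and on $S_0,\dots,S_{t-1}$ being regular. Its density is a product of factors on consecutive pairs, so $Q$ is a time-inhomogeneous Markov chain. Let $\nu_i$ be the law of $S_i$ under $Q$. Define forward and backward costs
\begin{align*}
f_j&=\E_Q\log\big(kQ(R_j\mid S_{j-1})\big)+\E_Q\log\frac{Q(S_j\mid R_j)}{q_{R_j}(S_j)},\\
b_j&=\E_Q\log\big(kQ(R_j\mid S_j)\big)+\E_Q\log\frac{Q(S_{j-1}\mid R_j)}{q_{R_j}(S_{j-1})}.
\end{align*}
Each of the four terms is an average of relative entropies, and so is nonnegative.

Fix $0\le i\le t$. Use $\pi_{R_j}[S_j]\le\zeta q_{R_j}(S_j)$ for $j\le i$, and \eqref{e.balance} for $j>i$. On the support of $Q$,
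\[
F\,Q(\gamma)=\frac1{m(S_t)}\prod_{j=1}^t\frac{\pi_{R_j}[S_j]}k
\le\frac{\zeta^t}{m(S_i)}\prod_{j\le i}\frac{q_{R_j}(S_j)}k\prod_{j>i}\frac{q_{R_j}(S_{j-1})}k .
\]
Both endpoints are deterministic, so the Markov property gives
\[
Q(\gamma)=\frac1{\nu_i(S_i)}\prod_{j\le i}Q(R_j\mid S_{j-1})Q(S_j\mid R_j)\prod_{j>i}Q(R_j\mid S_j)Q(S_{j-1}\mid R_j).
\]
Dividing, and taking logarithms and expectations, we obtain
\begin{equation}\label{e.path}
\log F\le t\sigma+\cH(\nu_i)-\sum_{j\le i}f_j-\sum_{j>i}b_j .
\end{equation}
By Lemma~\ref{l.energy}(b), $\cH(\nu_0)$ and $\cH(\nu_t)$ are at most $k\lambda$. For $0<i<t$, apply Lemma~\ref{l.step} to $(S_i,R_{i+1})$ and to $(S_i,R_i)$:
\begin{equation}\label{e.two}
\cH(\nu_i)\le10k\sigma+60k\min\{b_{i+1}+\lambda f_{i+1},\ f_i+\lambda b_i\}.
\end{equation}

We now average \eqref{e.path} with weights for which the costs cancel. Put $z_0=\sigma$ and
\[
z_i=\min\Big\{\frac12,\ z_{i-1}+\frac1{60k}\min\Big\{z_{i-1},\frac1{2\lambda}\Big\}\Big\}.
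\]
This sequence grows geometrically up to $1/(2\lambda)$ and linearly afterwards. It reaches $1/2$ at an index
\[
n\le120k\log(1/\sigma)+60k\lambda+2\le75k\lambda+2,
\]
so $t\ge2n+2$. Set $\omega_0=\omega_t=\sigma$, set $\omega_i=\omega_{t-i}=z_i-z_{i-1}$ for $1\le i\le n$, and set all other weights to zero. The weights sum to $1$. With $W_i=\omega_0+\dots+\omega_i$, the average of \eqref{e.path} is
\[
\log F\le t\sigma+\sum_i\omega_i\cH(\nu_i)-\sum_{j=1}^tc_j,\qquad c_j=(1-W_{j-1})f_j+W_{j-1}b_j\ge0 .
\]
For $1\le i\le n$ we have $W_i=1-W_{t-i-1}=z_i\le1/2$ and $60k\omega_i\le\min\{z_i,1/(2\lambda)\}$. Consequently
\[
60k\omega_i(b_{i+1}+\lambda f_{i+1})\le c_{i+1},\qquad 60k\omega_{t-i}(f_{t-i}+\lambda b_{t-i})\le c_{t-i}.
\]
The indices on the right-hand sides are all distinct, because $t\ge2n+2$. By \eqref{e.two},
\[
\log F\le t\sigma+10k\sigma+2k\lambda\sigma\le170k\lambda\sigma .\qedhere
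\]
\end{proof}

\subsection{Reaching the regular bases}

\begin{lemma}\label{l.scale}
Suppose that $K=K_\lambda\ge64k\log N$, and that the walk starts at $S_0$ with $V(S_0)\le K/2$. For every $n\ge1$:
\begin{enumerate}
\item[(a)] $\Pr[V(S_j)>K\text{ for some }j\le n]\le n\zeta^nN^ke^{-K/2}$.
\item[(b)] $\Pr[K/8<V(S_j)\le K\text{ for all }j\le n]\le\exp\big(\frac K{2\lambda}-\frac{nK}{64k\lambda}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{l.energy}(c), all bases visited before $V$ first exceeds $K$ are regular. If $V(S')>K$, iterating \eqref{e.invariant} gives $\bar P^j(S_0,S')\le\zeta^jm(S')/m(S_0)\le\zeta^je^{-K/2}$. Sum over $j$ and $S'$.

(b) Put $\phi=e^{V/\lambda}\ge1$. Let $S$ be regular. Using $e^{-y}\le1-y/2$ on $[0,1]$, and then Lemma~\ref{l.energy}(b),
\[
\frac1k\sum_{c\in S}\frac{\phi(S-c)}{\phi(S)}\le1-\frac1{2k\lambda}\sum_{c\in S}\min\{x_S(c),\lambda/2\}\le1-\frac{V(S)}{4k\lambda} .
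\]
For every independent $(k-1)$-set $R$, Lemma~\ref{l.energy}(a) and concavity give
\[
\sum_{S'\supset R}\pi_R[S']\frac{\phi(S')}{\phi(R)}\le\sum_{S'\supset R}\pi_R[S']^{1-1/\lambda}\le N^{1/\lambda}.
\]
Hence, whenever $K/8<V(S)\le K$,
\[
P\phi(S)\le\phi(S)\exp\Big(\frac{\log N}\lambda-\frac K{32k\lambda}\Big)\le\phi(S)\exp\Big(-\frac K{64k\lambda}\Big).
\]
Iterate this $n$ times, and use $\phi(S_0)\le e^{K/(2\lambda)}$ and $\phi\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{t.main}}

For a large absolute constant $C_0$, put
\[
\lambda=C_0\big(\sqrt{Lk\log N}+L\log(N/\eta)\big),\qquad \sigma=Ne^{-\lambda/(8L)},\qquad I=\lceil\log_2(32Lk)\rceil .
\]
Let $t_1=\lceil100k\lambda\rceil$, $t_2=\lceil160k\lambda\rceil$ and $t_0=t_1+t_2$. We choose $C_0$ so that $\lambda>\max\{I,6\log N\}$, $K_\lambda\ge64k\log N$, and
\begin{equation}\label{e.params}
t_0\sigma\le\eta/4,\qquad3(I+1)t_0N^ke^{-K_\lambda/2}\le\tfrac\eta2N^{-3k}.
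\end{equation}
The first inequality in \eqref{e.params} can be met because $k\lambda\sigma\le16LkNe^{-\lambda/(16L)}\le16N^3(\eta/N)^{C_0/16}$. The second can be met because $(I+1)t_0=O(N^2K_\lambda)$ and $K_\lambda\ge(C_0^2/16)(k\log N+\log(N/\eta))$.

\smallskip
\emph{Descending through the scales.} Start the walk at an arbitrary basis $T$, and write $\lambda_i=2^i\lambda$. By Lemma~\ref{l.energy}(b), $V_{\lambda_I}(T)\le k\lambda_I\le K_{\lambda_I}/2$. We run stages $i=I,\dots,1$. Stage $i$ begins with $V_{\lambda_i}\le K_{\lambda_i}/2$ and ends as soon as $V_{\lambda_i}\le K_{\lambda_i}/8$. At that moment
\[
V_{\lambda_{i-1}}\le V_{\lambda_i}\le K_{\lambda_{i-1}}/2,
\]
so the next stage can begin.

Say that stage $i$ fails if it lasts more than $n_i=\lceil32k+64k\lambda2^{-i}\rceil$ steps. Note that $\sum_in_i\le33kI+64k\lambda\le t_1$. Apply Lemma~\ref{l.scale} with parameter $\lambda_i$, using the strong Markov property. The bound in part (b) is at most $\exp(-4^{-i}K_{\lambda_i})=e^{-K_\lambda}$. In part (a) we have $\zeta^{n_i}\le e^{t_0\sigma}\le2$. So each stage fails with probability at most $3t_0N^ke^{-K_\lambda/2}$.

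If no stage fails, the walk reaches $V_\lambda\le K_\lambda/2$ by time $t_1$. By Lemma~\ref{l.scale}(a), the probability that $V_\lambda$ then exceeds $K_\lambda$ by time $t_0$ obeys the same bound. By \eqref{e.params} and Lemma~\ref{l.energy}(c), the bases $S_{t_1},\dots,S_{t_0}$ are therefore all $\lambda$-regular, except with probability at most $\frac\eta2N^{-3k}$. Lemma~\ref{l.regular}, applied to the last $t_2$ steps, gives
\begin{equation}\label{e.final}
P^{t_0}(T,S)\le e^{\eta/4}m_\lambda(S)+\tfrac\eta2N^{-3k}\qquad\text{for all bases }T,S.
\end{equation}

\smallskip
\emph{The upper bound.} The warm basis satisfies $x_{S^*}(c)\le3\log N<\lambda/2$ for all $c\in S^*$. By \eqref{e.product}, $\pi(S^*)\ge N^{-3k}$, so $V_\lambda(S^*)\le K_\lambda$. Lemma~\ref{l.energy}(c) gives $m_\lambda(S^*)=\pi(S^*)$. By \eqref{e.final}, the function $f(T)=P^{t_0}(T,S^*)/\pi(S^*)$ satisfies $0\le f\le1+\eta$. Stationarity gives $\E_\pi f=1$. For $t\ge t_0$, reversibility gives
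\[
\frac{P^t(S^*,T)}{\pi(T)}=\frac{P^t(T,S^*)}{\pi(S^*)}=\sum_UP^{t-t_0}(T,U)f(U)\le1+\eta .
\]

\emph{The lower bound.} The same sum is at least $1-(1+\eta)\|P^{t-t_0}(T,\cdot)-\pi\|_{TV}$. By Fact~\ref{f.tv}, this is at least $1-\eta$ once $t-t_0$ exceeds a constant multiple of $k\log(k/\eta)$. The total number of steps is $O(k\lambda)$. \qed

\begin{remark}[Distributions with an exchange property]\label{r.exchange}
Following \cite{ALOVV21}, suppose there is $\alpha\ge1$ such that for all bases $S,U$ and $c\in S\setminus U$, some $b\in U\setminus S$ satisfies $\pi(S)\pi(U)\le\alpha\,\pi(S-c+b)\pi(U-b+c)$. Let $A\subseteq R=S-c$ and sum over $U\supseteq A$, taking $b=c$ when $c\in U$. For fixed $b$ the map $U\mapsto U-b+c$ is injective, so $\pi(S)\pi[A]\le\alpha\,\pi[R]\pi[A+c]$.

Thus $\Delta\le\log\alpha$ in the proof of Lemma~\ref{l.energy}(c), whose conclusions then hold without the conditions on $K$ whenever $\lambda\ge2\log\alpha$. In that case $\bar P=P$, the descent through the scales is unnecessary, and $O(k\log\alpha+kL\log(N/\eta))$ steps suffice. The distribution used in \cite{LUZ24} has $\alpha=1$.
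\end{remark}

\section{Optimality of the exponent}\label{s.lower}

We prove Theorem~\ref{t.lower}.

\smallskip
\emph{The prior.} Let $n=k^2+k$, and take the ground set $[n]\cup\{c\}$. Fix disjoint $k$-sets $T,T'\subset[n]$. Put $v_a=1+k^{-1/2}$ for $a\in T$ and $v_a=1$ for the other $a\in[n]$. Write $v(R)=\prod_{a\in R}v_a$ and $\rho=(1+k^{-1/2})^{-(k-1)}$. For a small $\theta\ge0$, define the unnormalized prior by
\[
\mu(R+c)=\rho\,v(R)\quad\text{for }R\in\tbinom{[n]}{k-1},\qquad\mu(T)=1+\theta,\qquad\mu(T')=1+2\theta,
\]
and $\mu(S)=1$ for all other $S\in\binom{[n]}k$. Note that $\mu(R+c)\le1$, with equality when $R\subset T$.

\smallskip
\emph{Strong log-concavity.} First take $\theta=0$, and consider the matrices of Fact~\ref{f.bh}. Let $J$ be the all-ones matrix and $\mathrm{Id}$ the identity. If $c\in X$, the matrix is a positive multiple of $\mathrm{diag}(v)(J-\mathrm{Id})\,\mathrm{diag}(v)$. It is nonsingular and has exactly one positive eigenvalue.

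If $c\notin X$, restrict $v$ to the $n'=n-k+2$ elements of $[n]\setminus X$, and let $\bar v\ge1$ be its mean. The matrix is
\[
\begin{pmatrix}J-\mathrm{Id}&\rho\,v(X)\,v\\ \rho\,v(X)\,v^\top&0\end{pmatrix}.
\]
We have $(J-\mathrm{Id})^{-1}=J/(n'-1)-\mathrm{Id}$, and
\[
v^\top(J-\mathrm{Id})^{-1}v=\frac{n'}{n'-1}\bar v^2-\sum_a(v_a-\bar v)^2>1-\sum_a(v_a-1)^2\ge0 .
\]
The Schur complement of $J-\mathrm{Id}$ is therefore negative. So this matrix is also nonsingular with exactly one positive eigenvalue. The inertia of a nonsingular symmetric matrix is stable under small perturbations. Hence $\mu$ is SLC for all sufficiently small $\theta>0$.

\smallskip
\emph{The two inputs.} Let $w=0$, and let $w'$ be the indicator vector of one element of $T$. For small $\theta>0$, the unique mode of $\pi^w$ is $T'$ and the unique mode of $\pi^{w'}$ is $T$. Let $p_t$ and $p'_t$ be the probabilities that $c\in S_t$ for the corresponding walks, started at $T'$ and $T$. We claim that for sufficiently small $\theta$,
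\begin{equation}\label{e.lb}
p'_t>\frac{e^{-2t/k}}N\qquad\text{and}\qquad p_t<\rho\qquad\text{for all }1\le t\le k^{3/2}/10 .
\end{equation}
These are finitely many strict inequalities, so by continuity it is enough to check them at $\theta=0$.

From $T$, the first step inserts $c$ with probability at least $1/(n-k+e^\epsilon+1)\ge1/N$. The element then survives with probability at least $(1-1/k)^{t-1}>e^{-2t/k}$. This proves the first inequality.

From $T'$, any trajectory avoiding $c$ is at most as likely as it is under the walk for the uniform distribution on $\binom{[n]}k$. Let $\widetilde R_j$ be the intermediate set at step $j$ of that uniform walk. Summing over the first step at which $c$ is inserted,
\[
p_t\le\sum_{j=1}^t\frac{\rho\,\E\,v(\widetilde R_j)}{n-k+1}.
\]
By symmetry, $\widetilde R_j\setminus T'$ is a uniform subset of $[n]\setminus T'$ given its size. The mean of $v$ over these $k^2$ elements is $1+k^{-3/2}$. Maclaurin's inequality gives $\E\,v(\widetilde R_j)\le(1+k^{-3/2})^k\le2$. Hence $p_t\le2t\rho/k^2<\rho$, which proves \eqref{e.lb}.

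\smallskip
\emph{The privacy loss.} At $t=0$ the two outputs are distinct and deterministic, so privacy fails. Let $1\le t\le k^{3/2}/10$. For large $k$ we have $p_t<\rho\le e^{-0.9\sqrt k}$ and $p'_t>e^{-\sqrt k/5}/N$. Therefore $e^{\sqrt k/2}p_t\le p'_t/2$. The inequality $p'_t\le e^{\sqrt k/2}p_t+\delta$ then forces
\[
\delta\ge\frac{p'_t}2>\frac{e^{-2t/k}}{2N}.
\]
This is impossible for $\delta=0$. For $0<\delta\le k^{-5}\le(2N)^{-2}$, it gives $t>\frac k4\log(1/\delta)$. \qed

\section{A detailed comparison with other approaches}\label{s.compare}

\subsection{Total variation mixing}
Anari, Liu, Oveis Gharan and Vinzant \cite{ALOV19} proved that the walk has spectral gap at least $1/k$. Cryan, Guo and Mousa \cite{CGM19} proved the corresponding entropy contraction, and Lemma~\ref{l.tensor} adapts their level-by-level argument. The closest earlier result is that of Anari, Liu, Oveis Gharan, Vinzant and Vuong \cite{ALOVV21}. Using a $2^{O(k)}$-approximate exchange property, they show that the density of the walk is at most $2^{O(k^2)}$, conditioned on every initial element having been replaced. Total variation mixing follows. We share their plan of analyzing an initial phase separately. Pointwise control also requires handling the rare trajectories that their argument can discard.

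\subsection{Perfect sampling and perturbation}
G\"obel, Liu, Manurangsi and Pappik \cite{GLMP24} convert rapid mixing into exact sampling by running an exponential-time correction with very small probability. Their output is exact, which is stronger than our pointwise guarantee, and their stated expected time for SLC distributions is $O(k^2\log N)$.

One can also remove $\delta$ by occasionally returning a uniform outcome, as in \cite{BV18}. For $k$-subsets this needs total variation error below $1/\binom Nk$, for which Fact~\ref{f.tv} again gives $O(k^2\log N)$ steps. Pure privacy for continuous log-concave sampling is studied in \cite{BST14,MV22,LMWRB23}. Those methods rely on a convex domain.

\subsection{Log-Sobolev inequalities}
The usual route to pointwise mixing is hypercontractivity \cite{DS96}, and Lemma~\ref{l.regular} is an entropy form of that argument. Salez, Tikhomirov and Youssef \cite{STY23} upgrade a modified log-Sobolev inequality to a log-Sobolev inequality, losing the logarithm of the inverse smallest transition probability. Step 2 of Lemma~\ref{l.step} is in the same spirit. For \eqref{e.em}, transition probabilities can be arbitrarily small, so that loss is unbounded. Lemma~\ref{l.sqrt} is what allows us to truncate them at $e^{-\widetilde O(\sqrt k)}$.

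\end{document}
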